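# Exact Limits of Discrete-Time Economic Dispatch under Time-Varying Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-time dispatch algorithms are designed in continuous time, where they tolerate switching communication links, but they are executed in discrete time. This paper determines how much of their speed survives sampling. We consider all distributed schemes that preserve load balance from every state, allowing nonlinear updates and unlimited memory. Suppose that the graph changes every $\tau$ steps and that its nonzero Laplacian eigenvalues stay in an interval whose endpoints have ratio $\chi$. The best asymptotic contraction per $\tau$ steps that can be guaranteed is exactly $1/T_\tau\big(\frac{\chi+1}{\chi-1}\big)$, where $T_\tau$ is the Chebyshev polynomial. We also show that fixed-time dispatch over all connected graphs on $N\ge4$ generators is possible if and only if $\tau>N/2$. Both results hold with or without generation constraints.

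## I. Introduction

Economic dispatch (ED) divides a power demand among generators at the least total cost. In a distributed solution, each generator revises its output using messages from its neighbors. It is desirable that these revisions cancel, so that demand is met throughout the computation, and that they finish within a time that does not depend on the initial state.

Baranwal, Garg, Panagou and Hero [1] obtain both properties in continuous time, under switching among connected graphs. They also give a discrete-time scheme, built on the finite-time average consensus algorithm (FACA) [2] and on consistent discretization [3]. That scheme preserves load balance but requires a fixed graph. This raises a question: *can any discrete-time scheme combine load balance, switching topology and fixed-time convergence, and if not, what is the best rate it can achieve?*

Chebyshev step sizes are classical [4], and have been used to accelerate consensus on fixed [5] and slowly varying [6] networks. The known lower bounds do not answer the question. Those of [5], [7], [8] concern infinite-dimensional optimization by methods confined to linear spans, and are sharp up to constant factors. The quadratic lower bounds for averaging assume a smooth update of one scalar state [9], or exchanges along a matching [10], [11]. The exact optimality of Chebyshev iteration for linear equations [12] rests on hiding the solution, and lasts for a number of steps limited by the dimension. Generators, in contrast, can learn the optimal dispatch by flooding. Fixed-time stabilization of switched linear systems is characterized in [13], for a centralized controller.

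The contributions of this paper are the following.

**Exact optimal rate:** For every spectral bound and every switching period, restarted Chebyshev iteration is minimax optimal among all balance-preserving schemes. The hard topologies are relabelings of a single graph, so they all share the spectrum from which FACA takes its gains.

**Bounded degree:** The same formula gives the limiting optimal rate on Ramanujan graphs of large girth.

**Exact sampling threshold:** Fixed-time convergence over all connected graphs is possible precisely when each graph lasts more than $N/2$ steps. The switching instants need not be known.

The lower bound on the rate borrows the extremal measure on Chebyshev alternation points (see [12]), Gaussian waves on graphs (see [15]), and random Cayley graphs [16]. Its main step, Lemma 5, uses them to cancel arbitrary nonlinear exchanges in expectation, on a finite network and for an unlimited time.

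## II. Preliminaries

### A. Notation

Graphs are simple and undirected. The generators form the set $\mathcal V=\{1,\dots,N\}$, with $N\ge4$, and $\mathcal N_i$ is the neighbor set of $i$. The Laplacian $L$ has eigenvalues $0=\Lambda_1\le\dots\le\Lambda_N$. For a family $\mathcal G$ of connected graphs on $\mathcal V$, put
$$\chi(\mathcal G)=\max_{\mathcal G}\Lambda_N\big/\min_{\mathcal G}\Lambda_2 .$$
The nodes of an unlabeled graph $H$ are called *sites*. A *placement* is a bijection between sites and generators, and $\mathcal G(H)$ is the family of graphs given by all placements. We write $\delta(S)=\sum_{i\in S}\delta_i$. With $T_\tau(\cos\theta)=\cos\tau\theta$ and $\chi>1$, define
$$\rho_*(\chi,\tau)=1\Big/T_\tau\Big(\frac{\chi+1}{\chi-1}\Big).$$

### B. Overview of probability estimates

**Lemma 1 ([17]).** *If $\xi$ is a standard Gaussian vector and $F$ is $\ell$-Lipschitz, then $\mathbb P(|F(\xi)-\mathbb EF(\xi)|\ge s)\le2e^{-s^2/(2\ell^2)}$.*

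**Lemma 2 ([18]).** *Let $X$ be the mean of $d$ independent uniform signs, and let $I(x)=\frac{1+x}2\log_2(1+x)+\frac{1-x}2\log_2(1-x)$. Then $\mathbb P(|X|>\sigma)\le2^{1-dI(\sigma)}$ for $0<\sigma<1$. Every attainable value $x$ satisfies $\mathbb P(X=x)\ge2^{-dI(x)}/(d+1)$.*

### C. Problem formulation

As in [1], the ED problem is
$$\min\sum_i(\alpha_iP_i^2+\beta_iP_i+\gamma_i)\quad\text{s.t.}\quad\sum_iP_i=P_{\rm tot},\quad P_i^{\min}\le P_i\le P_i^{\max},\tag{1}$$
with $\alpha_i>0$. Its solution is $P^*$. The loads enter through the initial dispatch, so that $P_{\rm tot}=\sum_iP_i(0)$. Without the generation constraints,
$$P_i^*=\frac{\lambda^*-\beta_i}{2\alpha_i},\qquad\lambda^*=\frac{P_{\rm tot}+\sum_i\beta_i/(2\alpha_i)}{\sum_i1/(2\alpha_i)}.\tag{2}$$

Generator $i$ has a state $s_i=(P_i,w_i)$, whose memory $w_i$ lies in an arbitrary set. Step $k$ uses a connected graph $G_k$. A deterministic scheme is *balance-preserving* if it satisfies the following two assumptions.

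**Assumption 1.** The state $s_i(k+1)$ is a function of $i$, $k$, $s_i(k)$, and the labels and states of the neighbors of $i$ in $G_k$.

**Assumption 2.** The equality $\sum_iP_i(k+1)=\sum_iP_i(k)$ holds for every $k$, every state at time $k$, and every connected $G_k$.

No regularity is imposed on the update functions. In the lower bounds, they may be tailored to all the costs, to $\mathcal G$ and to $\tau$. The discrete scheme of [1] satisfies both assumptions.

A switching signal has *dwell time* $\tau$ if its changes are at least $\tau$ steps apart. It is *clocked* if it is constant on each interval $\{t\tau,\dots,t\tau+\tau-1\}$. A scheme is *practically fixed-time* if, for each $\epsilon>0$, there is a $k_\epsilon$ such that $\|P(k)-P^*\|\le\epsilon$ for all $k\ge k_\epsilon$, all initial states and all admissible signals. The optimal rate of a family is
$$\rho(\mathcal G,\tau)=\inf\ \sup\ \limsup_{t\to\infty}\|P(t\tau)-P^*\|^{1/t}.$$
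The infimum is over balance-preserving schemes, and the supremum is over initial states and clocked signals in $\mathcal G$.

**Remark 1.** Assumption 2 says that corrupted memory cannot unbalance the grid. It is automatic for a time-invariant scheme that maintains balance from all initial conditions on all connected graphs. It is also essential: without it, generators could flood their data and then jump to $P^*$ simultaneously.

### D. Structure of balance-preserving schemes

The next lemma is an analog of the flux representation of conservation laws in cellular automata [14].

**Lemma 3.** *Every balance-preserving scheme has the form*
$$P_i(k+1)=P_i(k)+o_{i,k}+\sum_{j\in\mathcal N_i}f_{ij,k}(s_i(k),s_j(k)),\tag{3}$$
*where $f_{ij,k}(s_i,s_j)=-f_{ji,k}(s_j,s_i)$ and the $o_{i,k}$ are constants.*

*Proof.* Fix $k$, and let $g_i(S)$ be the increment of $P_i$ when $\mathcal N_i=S$. Take nonempty $S,S'\subseteq\mathcal V\setminus\{i,j\}$. Form a complete graph on $\mathcal V\setminus\{i,j\}$, and join $i$ to $S$ and $j$ to $S'$. Adding the link $\{i,j\}$ affects only the increments of $i$ and $j$, so
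$$g_i(S\cup\{j\})-g_i(S)=-\big(g_j(S'\cup\{i\})-g_j(S')\big).$$
The left side is therefore independent of $S$. Call it $f_{ij}$, so that $f_{ij}=-f_{ji}$. Two different singleton choices of $S$ show that it depends only on $(s_i,s_j)$.

The quantity $o_i=g_i(S)-\sum_{j\in S}f_{ij}$ is unchanged when a node is added to a nonempty $S$. It is thus independent of $S$, and singleton choices show that it depends only on $s_i$. Since $\sum_io_i(s_i)=0$ for all states, each $o_i$ is constant. ∎

The *view* of a link is the labeled graph formed by that link and all links having an endpoint within distance $\tau-2$ of it. Every node of the view is within distance $\tau-1$ of the link.

**Lemma 4.** *Consider two runs of a balance-preserving scheme, with given states at the start of an interval of $\tau$ steps. Suppose that both use the same constant graph during the interval. Let $\delta$ and $\delta'$ be the differences between their dispatch vectors at its start and end. Then*
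$$\delta_i'=\delta_i+\sum_{j\in\mathcal N_i}J_{ij},\qquad J_{ij}=-J_{ji},\tag{4}$$
*where $J_{ij}$ depends on the graph only through the view of $\{i,j\}$.*

*Proof.* By induction, the state of $i$ after $h$ steps depends on the graph only through the neighbor sets of nodes within distance $h-1$ of $i$. Sum (3) over $h=0,\dots,\tau-1$ and subtract the two runs. The constants cancel. ∎

## III. Optimal Discrete-Time Dispatch

### A. Without generation constraints

We start with a scheme that attains $\rho_*$. Let $\chi(\mathcal G)\le\chi$ and $\Lambda_-=\min_{\mathcal G}\Lambda_2$. Define $\tau$-periodic gains by
$$\frac1{c_k}=\frac{\Lambda_-}2\Big(\chi+1-(\chi-1)\cos\frac{(2k+1)\pi}{2\tau}\Big),\qquad0\le k<\tau .$$
The first interval is used only to set $Y_i=P_i+\beta_i/(2\alpha_i)$ and $Z_i=1/(2\alpha_i)$. At the end of every interval, generator $i$ stores $\hat P_i=(Y_i/Z_i-\beta_i)/(2\alpha_i)$, or zero if $Z_i=0$. From the second interval on, each step is
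$$Y\leftarrow Y-c_kLY,\qquad Z\leftarrow Z-c_kLZ,\qquad P\leftarrow P-c_kL(P-\hat P).\tag{5}$$

**Theorem 1.** *Scheme (5) is balance-preserving and gives $\rho(\mathcal G,\tau)\le\rho_*(\chi,\tau)$.*

*Proof.* Balance follows from $1^TL=0$. The polynomial $\prod_{k<\tau}(1-c_k\Lambda)$ is the shifted Chebyshev polynomial that equals one at zero. Its modulus on $[\Lambda_-,\chi\Lambda_-]$ is at most $\rho_*$ [4]. Hence the product $M_t$ of the matrices $I-c_kL$ over interval $t$ fixes constants and contracts zero-sum vectors by $\rho_*$.

Thus $Y$ and $Z$ approach their averages at rate $\rho_*$, and (2) gives $\|\hat P-P^*\|=O(\rho_*^t)$. The zero-sum error $e=P-P^*$ is mapped by interval $t$ to $M_te+(I-M_t)(\hat P-P^*)$. It is therefore $O(t\rho_*^t)$. ∎

The following lemma reduces the converse to the construction of two Gaussian fields.

**Lemma 5 (Gaussian criterion).** *Fix $\tau\ge1$, $0<\nu\le1$ and $0<r<r_0<1$. Let $H$ run through a sequence of connected graphs with $N\to\infty$ sites, such that:*

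1. *Balls of radius $\tau$ have at most $b$ sites, where $2\le b\le(\ln N)^{O(1)}$.*
2. *The view of every link has an automorphism exchanging the ends of that link.*
3. *There are centered, jointly Gaussian vectors $u,v$ indexed by the sites. Their entries have variance one, and their covariance matrices have operator norm $O(N^{1-\nu})$. For some $r_N\to r_0$, uniformly in $x$ and $z$,*
$$\operatorname{Cov}(v_x,u_z)=r_N+O(N^{-\nu})\quad\text{whenever }\operatorname{dist}(x,z)\le\tau.\tag{6}$$

*Then, for every sufficiently large $H$, there is a $C>0$ with the following property. For any balance-preserving scheme and any two initial states with the same $P_{\rm tot}$, some clocked signal in $\mathcal G(H)$ makes the two runs satisfy*
$$\|P(t\tau)-\tilde P(t\tau)\|_1\ge Cr^t\|P(0)-\tilde P(0)\|_1\quad\text{for all }t.\tag{7}$$
*In particular, $\rho(\mathcal G(H),\tau)\ge r$.*

*Proof.* We construct a function $\Psi$ on zero-sum vectors, comparable to $\|\cdot\|_1$ for each $H$, such that for all $\delta$ and $J$ in (4),
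$$\max_{\rm placements}\Psi(\delta')\ge r\,\Psi(\delta).\tag{8}$$
Choosing a maximizing placement in every interval gives (7). The two runs have the same $P^*$, so the bound on $\rho$ follows. All asymptotic estimates below are uniform in $\delta$ and $J$.

*Step 1: Removing the error in (6).* Put $\theta=N^{-\nu}$. Let $E_{xz}$ be the error in (6) when $\operatorname{dist}(x,z)\le\tau$, and zero otherwise. With an independent standard Gaussian vector $\xi$, replace $u$ and $v$ by
$$\sqrt{1-\theta}\,u+\sqrt\theta\,\xi\qquad\text{and}\qquad v-\sqrt{(1-\theta)/\theta}\;E\xi .$$
The covariances in (6) now equal $\sqrt{1-\theta}\,r_N$, and the variances of $v$ are $1+O(b\theta)$. Divide $v$ by its largest standard deviation, and add independent noise to restore unit variances. Since $\|E\|=O(b\theta)$, the covariance norms grow by $O(1)$. After renaming $r_N$, we may assume that (6) is exact.

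*Step 2: The function $\Psi$.* Put $\kappa=N^{-\nu/10}$ and $K=\lceil1/\kappa\rceil$. Write $N=n_1+\dots+n_K$, with the integers $n_l$ differing by at most one. Split $\mathbb R$ into consecutive intervals $Q_1,\dots,Q_K$ of standard Gaussian measure $n_l/N$, and let $\bar u_l$ be the Gaussian conditional mean on $Q_l$. Let $\phi\in\mathbb R^N$ be the nondecreasing vector with $n_l$ entries equal to $\bar u_l$. For large $N$, we have $\|\phi\|_\infty\le\ln N$. Define
$$\Phi(\delta)=\max_\pi\langle\phi^\pi,\delta\rangle,$$
where $\phi^\pi$ ranges over the permutations of $\phi$.

Let $\Delta_j$ be the sum of the $j$ largest entries of $\delta$. Summation by parts gives $\Phi(\delta)=\sum_{j=1}^{N-1}(\phi_{N-j+1}-\phi_{N-j})\Delta_j$. The sequence $\Delta_j$ is concave, vanishes at $0$ and $N$, and has maximum $\|\delta\|_1/2$. It is therefore at least $\|\delta\|_1/8$ for $N/4\le j\le3N/4$. The Gaussian interquartile range exceeds one, so for large $N$,
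$$\Phi(\delta)\ge\|\delta\|_1/8.\tag{9}$$

Let $\varepsilon=1-r/r_0$, and define $\gamma>0$ by $b^{-\gamma}=r_0$. Set
$$\omega(s)=\frac14\Big(\frac{\varepsilon N}{bs}\Big)^{\gamma},\qquad\Psi(\delta)=\max\Big\{\Phi(\delta),\ \max_{S\ne\emptyset}\omega(|S|)\,|\delta(S)|\Big\}.$$
The second term detects errors concentrated on a few generators. Since $1/\gamma=O(\ln\ln N)$, for large $N$ we have
$$\omega(s)\ge(\ln N)^2\quad\text{when }s=O(\sqrt\kappa\,N).\tag{10}$$

*Step 3: Concentrated errors.* Suppose that $\Psi(\delta)=\omega(s)|\delta(S)|>\Phi(\delta)$, where $s=|S|$. Since $|\delta(S)|\le\|\delta\|_1/2$, inequality (9) forces $bs<\varepsilon N$.

Put the generators of $S$ on any $s$ sites, and place the others uniformly at random. Let $B$ consist of the sites within distance $\tau$ of those $s$ sites, so that $|B|\le bs$. The view of a link leaving $B$ contains no generator of $S$. Its labels are thus a uniform injection into $\mathcal V\setminus S$. The automorphism in condition 2 preserves this law and reverses the transfer, so the transfer has mean zero. Consequently,
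$$\mathbb E\,\delta'(B)=\delta(S)\Big(1-\frac{|B|-s}{N-s}\Big).$$
Some placement therefore has $|\delta'(B)|\ge(1-\varepsilon)|\delta(S)|$. For that placement,
$$\Psi(\delta')\ge\omega(bs)(1-\varepsilon)|\delta(S)|=r\Psi(\delta).$$

*Step 4: An exact identity.* It remains to treat the case $\Psi(\delta)=\Phi(\delta)$. Let $M$ be the left side of (8). By (9), every placement has $\|\delta'\|_1\le8M$.

Sort the generators by increasing $\delta_i$ into classes $C_1,\dots,C_K$ of sizes $n_l$. Then $\Phi(\delta)=\sum_l\bar u_l\delta(C_l)$. Given $(u,v)$, define the *ideal labeling* of a set of at most $b$ sites as follows. It is uniform among the injections that send each site $z$ into the class $C_l$ for which $u_z\in Q_l$. Such injections exist because $n_l\ge b$. The restriction of an ideal labeling to a subset is again ideal.

By Lemma 4, the entry of $\delta'$ at site $x$ depends only on the labels in the radius-$\tau$ ball about $x$. Let $R_x$ be its value under the ideal labeling of this ball. Every injective labeling extends to a placement, so $|R_x|\le8M$. Write $i(x)$ for the label of $x$. From (4),
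$$\sum_x\mathbb E[v_xR_x]=\sum_x\mathbb E[v_x\delta_{i(x)}]+\sum_{\text{links }\{x,y\}}\mathbb E[(v_x-v_y)J_{i(x)i(y)}],$$
where each transfer is evaluated under the ideal labeling of its view.

Every site $z$ in the view of $\{x,y\}$ is within distance $\tau$ of both $x$ and $y$. Thus (6) gives $\operatorname{Cov}(v_x-v_y,u_z)=0$. By joint Gaussianity, $v_x-v_y$ is independent of the values of $u$ on the view, and hence of its labels. Each term of the last sum vanishes. Since $\mathbb E[v_x\mid u_x]=r_Nu_x$, we obtain
$$\sum_x\mathbb E[v_xR_x]=r_N\sum_l\bar u_l\delta(C_l)=r_N\Phi(\delta).\tag{11}$$

*Step 5: Realizing the ideal labelings.* Let $\mathcal E$ be the event that $\|v\|_\infty\le\ln N$ and that each of $u$ and $v$ has $(1+O(\kappa))n_l$ entries in every $Q_l$, with a suitable fixed implied constant. We claim that $\mathbb P(\mathcal E^c)\le N^{-4}$ for large $N$.

Sandwich the indicator of a half-line between two ramp functions of width $\kappa^2$. For either ramp $h$, the average $N^{-1}\sum_xh(u_x)$ is a function of a standard Gaussian vector with Lipschitz constant $O(\kappa^{-2}N^{-\nu/2})=O(\kappa^3)$. By Lemma 1, it is within $\kappa^2$ of its mean except with probability $e^{-\Omega(\kappa^{-2})}$. Apply this to $u$ and $v$ at all endpoints of the $Q_l$. Each count then has error $O(\kappa^2N)=O(\kappa n_l)$. The Gaussian tail bound controls $\|v\|_\infty$, which proves the claim. By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes at most $8M/N$ to (11).

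On $\mathcal E$, construct a random placement. For each $l$, if more than $n_l$ sites have $u_z\in Q_l$, retain a uniformly random $n_l$ of them; otherwise retain all of them. Inject the retained sites uniformly into $C_l$, independently for different $l$. Complete the placement arbitrarily.

Call $x$ *good* if its whole radius-$\tau$ ball is retained. At most $O(b\kappa N)$ sites are not good, and $p_x=\mathbb P(x\text{ is good}\mid u,v)=1-O(b\kappa)$. Given $(u,v)$ and that $x$ is good, its ball has exactly the ideal labeling. Hence, with $\psi_x=v_x\mathbf 1\{x\text{ is good}\}/p_x$,
$$\sum_x\mathbb E[v_xR_x\mathbf 1_{\mathcal E}]=\mathbb E[\langle\psi,\delta'\rangle\mathbf 1_{\mathcal E}].\tag{12}$$

*Step 6: Comparing $\psi$ with $\phi$.* On $\mathcal E$, there is a permutation $\pi$ such that, at all but $O(\kappa N)$ sites, $\phi^\pi_x=\bar u_l$ for the index $l$ with $v_x\in Q_l$. The Gaussian density at the $q$-quantile is at least $\min(q,1-q)/2$. Therefore, apart from the $\lceil\sqrt K\rceil$ outermost intervals on each side, every $Q_l$ has length $O(\sqrt\kappa)$.

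It follows that $|\psi_x-\phi_x^\pi|=O(\sqrt\kappa)$ outside a set $X$ of $O(\sqrt\kappa\,N)$ sites. On $X$, this difference is at most $3\ln N$. Splitting $X$ according to the sign of $\delta'$ and using (10) gives $\sum_{x\in X}|\delta'_x|\le2M/(\ln N)^2$. Thus
$$\langle\psi,\delta'\rangle\le\Phi(\delta')+O(\sqrt\kappa)\|\delta'\|_1+\frac{6M}{\ln N}\le(1+o(1))M .$$
Together with (11) and (12), this yields $r_N\Psi(\delta)\le(1+o(1))M$. Since $r_N\to r_0>r$, inequality (8) follows. ∎

We can now prove the main result.

**Theorem 2 (Exact optimal rate).** *For every $\chi>1$ and every integer $\tau\ge1$,*
$$\sup_{\mathcal G:\ \chi(\mathcal G)\le\chi}\rho(\mathcal G,\tau)=\rho_*(\chi,\tau),$$
*where the supremum is over families on any number of generators. It is approached by families $\mathcal G(H)$ with $H$ regular of degree $O(\ln N)$.*

*Proof.* Theorem 1 gives the upper bound. For the lower bound, put $\sigma=(\chi-1)/(\chi+1)$. Fix $0<\sigma'<\sigma$ and a number $\mu$ with $I(\sigma')<\mu<I(\sigma)$. We verify the conditions of Lemma 5 with $r_0=1/T_\tau(1/\sigma')$. Letting $\sigma'\to\sigma$ then completes the proof.

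*The graph.* Let $d\to\infty$, $m=\lfloor\mu d\rfloor$ and $N=2^m$. Choose $h_1,\dots,h_d$ independently and uniformly in $\mathbb F_2^m$, and let $H$ join each $x$ to $x+h_1,\dots,x+h_d$. With probability tending to one, the $h_l$ are distinct and nonzero. Radius-$\tau$ balls have at most $(d+1)^\tau$ sites, and translation by $h_l$ exchanges the ends of $\{x,x+h_l\}$. This gives conditions 1 and 2.

For $a\ne0$, the function $x\mapsto(-1)^{a\cdot x}$ has Laplacian eigenvalue $d(1-X_a)$, where $X_a=d^{-1}\sum_l(-1)^{a\cdot h_l}$. The sign vectors $((-1)^{a\cdot h_l})_{l\le d}$ are uniform, and pairwise independent as $a$ varies. By Lemma 2 and $\mu<I(\sigma)$, all $|X_a|$ are at most $\sigma$ with probability tending to one. In that case $H$ is connected, and $\Lambda_N/\Lambda_2\le(1+\sigma)/(1-\sigma)=\chi$.

*The eigenspaces.* For $j=0,\dots,\tau$, let $\zeta_j$ be an attainable value of $X_a$ nearest to $\sigma'\cos(j\pi/\tau)$. Put $A_j=\{a\ne0:X_a=\zeta_j\}$ and $E_j=\mathbb E|A_j|$. Since $\mu>I(\sigma')$, Lemma 2 gives $E_j\ge N^{4\nu}$ for a fixed $\nu>0$ and all large $d$.

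Let $q_n(\zeta)$ be the expected product of $n$ specified signs among $d$ uniform signs, given that their mean is $\zeta$. This is the normalized Krawtchouk polynomial. It has degree $n$, and $q_n(1)=1$. For $U\subseteq\{1,\dots,d\}$, write $h_U=\sum_{l\in U}h_l$. The sum $\sum_{a\in A_j}(-1)^{a\cdot h_U}$ has mean $E_jq_{|U|}(\zeta_j)$. By pairwise independence, its variance is at most $E_j$. It therefore deviates by more than $E_j^{3/4}$ with probability at most $E_j^{-1/2}$.

Take a union bound over $j$ and the $O(d^\tau)$ sets $U$ with $|U|\le\tau$, including $U=\emptyset$. We may then fix a graph $H$ that has all the preceding properties and satisfies
$$\frac1{|A_j|}\sum_{a\in A_j}(-1)^{a\cdot h_U}=q_{|U|}(\zeta_j)+O(N^{-\nu}),\qquad|A_j|\ge E_j/2.\tag{13}$$

*The fields.* With independent standard Gaussians $\xi_a$, put
$$g_j(x)=|A_j|^{-1/2}\sum_{a\in A_j}\xi_a(-1)^{a\cdot x}.$$
These fields are independent and have unit variances. Their covariance matrices have norms $N/|A_j|=O(N^{1-\nu})$. If $\operatorname{dist}(x,z)\le\tau$, then $x+z=h_U$ for some $|U|\le\tau$, and $\operatorname{Cov}(g_j(x),g_j(z))$ is the average in (13).

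Let $\ell_j$ be the Lagrange coefficients determined by
$$\sum_{j=0}^\tau\ell_jq(\zeta_j)=q(1)\quad\text{for all polynomials }q\text{ of degree at most }\tau.\tag{14}$$
Since $1>\zeta_0>\dots>\zeta_\tau$, the sign of $\ell_j$ is $(-1)^j$. The choice $q(\zeta)=T_\tau(\zeta/\sigma')$ has $q(\zeta_j)\to(-1)^j$, so $r_N=1/\sum_j|\ell_j|$ tends to $r_0$. Define
$$u=\sum_j\sqrt{r_N|\ell_j|}\,g_j,\qquad v=\sum_j(-1)^j\sqrt{r_N|\ell_j|}\,g_j.\tag{15}$$
Both fields have unit variances and covariance norm $O(N^{1-\nu})$. For $\operatorname{dist}(x,z)\le\tau$, equations (13) and (14) give
$$\operatorname{Cov}(v_x,u_z)=r_N\sum_j\ell_jq_{|U|}(\zeta_j)+O(N^{-\nu})=r_N+O(N^{-\nu}).$$
This is condition 3. ∎

**Remark 2.** For $\tau=1$, the optimal rate is $(\chi-1)/(\chi+1)$, which is the rate of constant-gain linear consensus. Memory, labels and nonlinearity give no improvement in the worst case. The lower bound also applies when the switching instants are unknown, but (5) needs clocked signals, and we do not claim tightness without them.

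The hard graphs can have bounded degree at the values of $\chi$ realized by Ramanujan graphs [19].

**Corollary 1 (Bounded degree).** *Fix $d\ge3$. Let $H$ run through connected $d$-regular graphs whose girth tends to infinity and whose adjacency eigenvalues other than $d$ have modulus at most $2\sqrt{d-1}+o(1)$. Then*
$$\rho(\mathcal G(H),\tau)\to\frac2{(d-1)^{\tau/2}+(d-1)^{-\tau/2}}.$$

*Proof.* The stated limit is $1/T_\tau(1/\sigma)$ with $\sigma=2\sqrt{d-1}/d$, so Theorem 1 gives the upper bound. Conditions 1 and 2 of Lemma 5 hold once the girth is large.

Let $W$ be the adjacency operator divided by $d$. On the $d$-regular tree, its spectral measure $\mu$ at a site has support $[-\sigma,\sigma]$ [20]. Averaging over a sphere of radius $n$ is $q_n(W)$, for a polynomial $q_n$ of degree $n$ with $q_n(1)=1$. By the Weierstrass theorem, there are polynomials $a_j$ such that $\mu_j=a_j^2\mu$ is a probability measure arbitrarily close to the point mass at $\sigma\cos(j\pi/\tau)$.

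On $H$, put $g_j=a_j(W)\xi^{(j)}$, with independent standard Gaussian vectors $\xi^{(j)}$. The covariance norms are bounded. For large girth, $g_j$ has unit variances and covariance $\int q_n\,d\mu_j$ at distance $n\le\tau$. Replace $q(\zeta_j)$ in (14) by $\int q\,d\mu_j$. This is an arbitrarily small perturbation of an invertible linear system. Hence (15) satisfies (6), with $r_N$ a constant arbitrarily close to $1/T_\tau(1/\sigma)$, and Lemma 5 applies. ∎

Theorem 2 shows that no spectral bound $\chi>1$ and dwell time can ensure fixed-time convergence for all network sizes. For a given size, the necessary dwell time can be found exactly.

**Theorem 3 (Fixed-time threshold).** *Let all connected graphs on $\mathcal V$ be admissible.*

1. *If $\tau\le N/2$, no balance-preserving scheme is practically fixed-time. This holds even for clocked signals on a ring with at most one failed link.*
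2. *If $\tau>N/2$, some balance-preserving scheme has $P(k)=P^*$ for all $k\ge N+2\tau-1$, all initial states and all signals with dwell time $\tau$.*

*Proof.* 1) Consider two runs as in Lemma 4, with equal totals. Number the ring modulo $N$. Let $F_i=J_{i+1,i}$ be the transfer from $i$ to $i+1$ on the intact ring, and let $S_i=\{i-\tau+1,\dots,i\}$. On the intact ring,
$$\delta_i'=\delta_i+F_{i-1}-F_i .$$
Since $N\ge2\tau$, the link $\{i-\tau,i-\tau+1\}$ lies outside the view of $\{i,i+1\}$. Deleting it leaves $F_i$ unchanged, and on the resulting path $\delta'(S_i)=\delta(S_i)-F_i$. Now
$$(\delta_i+F_{i-1}-F_i)-(\delta(S_i)-F_i)+(\delta(S_{i-1})-F_{i-1})=\delta_{i-\tau}.$$
Each bracket is a partial sum of a zero-sum vector $\delta'$ on one of three admissible graphs. Choose $i$ to maximize $|\delta_{i-\tau}|$. One of the three graphs then gives
$$\|\delta'\|_1\ge\tfrac23\|\delta\|_\infty\ge\tfrac2{3N}\|\delta\|_1 .$$
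Repeat this choice in every interval. The initial difference can be arbitrarily large, so the error at time $t\tau$ has no uniform bound, for any $t$.

2) Step 0 resets the memories. Steps $1,\dots,N-1$ flood the costs and initial outputs, with no transfers. By connectedness, each item reaches a new generator in every step until all have it. Every generator then knows $e=P(0)-P^*$.

For a connected graph $G$, solve $L\eta=-e$ and put $J^G_{ij}=\eta_i-\eta_j$. These transfers cancel $e$. We claim that $J^G_{ij}$ is determined by $e$ and the view of $\{i,j\}$.

Let $D_h$ be the set of nodes at distance $h$ from this link. Since $N<2\tau$, some $D_h$ with $1\le h\le\tau-1$ has at most one node. If it is empty, the view is all of $G$. If $D_h=\{z\}$, the view contains the connected subgraph induced on $D_0\cup\dots\cup D_h$. At every node of this subgraph except $z$, the equation $L\eta=-e$ involves only links of the subgraph. These equations determine $\eta$ there up to a constant, which proves the claim.

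From step $N$ on, generators record their neighbor sets and forward all records. Transfers are made only in the following two cases.

- At step $k_*=N+\tau-1$, a link transfers $J_{ij}^{G_N}$ if it belongs to $G_N$ and its ends hold its complete view in $G_N$.
- For $N<k_1\le k_*$, suppose that the records at a link at step $k_1+\tau-1$ show a change of graph at step $k_1$. The link then brings its total transfer to $J_{ij}^{G_{k_1}}$.

Both ends evaluate the same rule on their pair of states, and malformed records give no transfer. The scheme is therefore balance-preserving.

If the graph does not change in $(N,k_*]$, the first rule cancels $e$. Otherwise it changes exactly once in this range, at some step $k_1$. The new graph $G'$ lasts through step $k_1+\tau-1$, so all transfers take place on $G'$. By that step, each link of $G'$ holds the records for steps $k_1-1$ and $k_1$ of all nodes within distance $\tau-2$.

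If the link detects the change, its total becomes $J^{G'}_{ij}$. If it does not, its view is the same in $G_N$ and $G'$, and has been intact since step $N$. It then transferred $J^{G_N}_{ij}=J^{G'}_{ij}$ at step $k_*$. In both cases the total is $J^{G'}_{ij}$, so $P=P^*$ from time $k_1+\tau\le N+2\tau-1$ on. ∎

### B. With generation constraints

We now restore the limits in (1). Initial states remain arbitrary, subject to $P_{\rm tot}$ being feasible. As in the constrained algorithm of [1], the limits determine the target dispatch and are not enforced on intermediate iterates.

**Corollary 2.** *The bound in Theorem 1, and Theorems 2 and 3 and Corollary 1, hold for problem (1).*

*Proof.* The lower bounds compare two runs with the same $P_{\rm tot}$, and use only that these runs have the same target. For the upper bounds, first flood the costs, limits and initial outputs, so that every generator can solve (1). The scheme of Theorem 3 is otherwise unchanged. In (5), take $\hat P=P^*$ from the first full interval after the flooding. ∎

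## IV. Case Studies

The values below are evaluations of the theorems, and involve no simulation.

### A. Sampling a switching network

The 57-bus example of [1] has seven generators, and its graph changes every 2.5 ms. By Theorem 3, fixed-time dispatch over all connected graphs requires four communication steps per graph. A sampling period of 0.625 ms gives the exact dispatch within 14 steps, or 8.75 ms. With three or fewer steps per graph, no balance-preserving scheme is practically fixed-time.

### B. The value of a longer dwell time

For $\chi=9$, the optimal rate is $\rho_*=2/(2^\tau+2^{-\tau})$. This is also the limit in Corollary 1 for $d=5$. The last row of the table gives the asymptotic number of steps needed for each further factor of $10^6$ in accuracy.

| $\tau$ | 1 | 2 | 4 | $\to\infty$ |
|---|---|---|---|---|
| $\rho_*$ | $4/5$ | $8/17$ | $32/257$ | $\to0$ |
| Steps | 61.9 | 36.7 | 26.5 | 19.9 |

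Scheme (5) attains these values with three scalars per message.

## V. Conclusion

Two exact limits have been established for discrete-time dispatch that preserves load balance under switching. Given a spectral bound and a switching period, restarted Chebyshev iteration has the best worst-case rate among all such schemes. Given only connectedness, fixed-time convergence is possible exactly when the dwell time exceeds half the number of generators. The optimal rate when the switching instants are unknown remains to be determined.

## References

[1] M. Baranwal, K. Garg, D. Panagou, and A. O. Hero, "Robust distributed fixed-time economic dispatch under time-varying topology," arXiv:1910.14214, 2019.

[2] A. Y. Kibangou, "Graph Laplacian based matrix design for finite-time distributed average consensus," *Proc. American Control Conference*, 2012.

[3] A. Polyakov, D. Efimov, and B. Brogliato, "Consistent discretization of finite-time and fixed-time stable systems," *SIAM J. Control Optim.*, 2019.

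[4] D. Young, "On Richardson's method for solving linear systems with positive definite matrices," *J. Math. and Phys.*, 1953.

[5] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *Proc. ICML*, 2017.

[6] D. Dvinskikh, A. Novitskii, D. Yarmoshik, A. Rogozin, V. Matyukhin, and A. Gasnikov, "Accelerated consensus and decentralized optimization over slowly varying networks," arXiv:2609.33824, 2026.

[7] D. Kovalev, E. Gasanov, A. Gasnikov, and P. Richtárik, "Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks," *Proc. NeurIPS*, 2021.

[8] D. Metelev, A. Rogozin, D. Kovalev, and A. Gasnikov, "Is consensus acceleration possible in decentralized optimization over slowly time-varying networks?" arXiv:2301.11817, 2023.

[9] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941, 2010.

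[10] M. Dinitz, J. T. Fineman, S. Gilbert, and C. Newport, "Load balancing with bounded convergence in dynamic networks," *Proc. IEEE INFOCOM*, 2017.

[11] S. Gilbert, U. Meir, A. Paz, and G. Schwartzman, "On the complexity of load balancing in dynamic networks," arXiv:2105.13194, 2021.

[12] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, 1992.

[13] F. Picchiotti, T. Alves Lima, and A. Girard, "Fixed-time and arbitrarily fast exponential stabilization of discrete-time switched linear systems," arXiv:2604.26455, 2026.

[14] T. Hattori and S. Takesue, "Additive conserved quantities in discrete-time lattice dynamical systems," *Physica D*, 1991.

[15] E. Csóka, B. Gerencsér, V. Harangi, and B. Virág, "Invariant Gaussian processes and independent sets on regular graphs of large girth," *Random Structures & Algorithms*, 2015.

[16] N. Alon and Y. Roichman, "Random Cayley graphs and expanders," *Random Structures & Algorithms*, 1994.

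[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[18] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[19] A. Lubotzky, R. Phillips, and P. Sarnak, "Ramanujan graphs," *Combinatorica*, 1988.

[20] B. D. McKay, "The expected eigenvalue distribution of a large regular graph," *Linear Algebra Appl.*, 1981.
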